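# The Logarithmic Phase of Decomposition Algorithms: Tight Bounds and a Threshold at Working Set Size 2k

Claude

*Autonomous unpublished manuscript*

## Abstract

List and Simon (2007) gave a decomposition algorithm for convex quadratic programs with $m$ variables, $k$ equality constraints and box constraints. Their iteration bound is the sum of a curvature term of order $m^2/\varepsilon$ and a term of order $m\log(\Delta_0/\varepsilon)$, where $\Delta_0$ is the initial optimality gap. We study when the second term is needed. We show that their algorithm attains it, up to a constant factor, on a linear program with only two equality constraints. For one constraint and working sets of size two, it can be replaced by a polynomial in $m$.

We then consider the strict rule, which selects the best working set of size $q$ for the linearized cost. Convergence requires only $q\ge k+1$, but termination has a threshold at $2k$. Whenever $k+1\le q\le 2k-1$, there is a linear program on which the rule runs forever, however ties are broken. If $q\ge 2k+1$ and each step is a line search towards a vertex solution of the linearized subproblem, the logarithmic term can be replaced by $O(m^{k+2}\log m)$. Linear programs are then solved exactly within that many iterations. The case $q=2k\ge4$ remains open.

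**Keywords:** convex quadratic optimization, decomposition algorithms, working set selection, lower bounds, finite termination

## 1. Introduction

A decomposition algorithm improves a feasible solution by repeatedly re-optimizing a small working set of variables. The method is standard for training support vector machines, whose optimization problems have many variables and very few equality constraints. Extending work of Hush and Scovel (2003), List and Simon (2007) proved that $k+1$ well-chosen variables always suffice for a polynomial rate of convergence.

Their analysis has two phases. In the first, curvature is negligible and the gap contracts by a factor $1-1/(2m)$ per iteration. In the second, curvature slows the progress to a rate of order $1/\varepsilon$. The bound on the first phase grows without limit as the linear part of the cost grows. One might blame this on the analysis. A vertex has at most $k$ variables strictly between their bounds, so for small $k$ one expects the variables to settle one after another. We show that this expectation fails for working sets smaller than $2k$, and that it can be justified for larger ones.

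**Results and comparison with earlier work:** We study two selection rules. The *ratio rule* is the polynomial time rule of List and Simon (2007). The *strict rule* of List and Simon (2004) selects an optimal working set of a given size $q$. The table shows what becomes of the logarithmic term.

| Rule | Parameters | Logarithmic term |
|---|---|---|
| ratio | $k=2$ | $\Theta(m\log(\Delta_0/\varepsilon))$ |
| strict | $k=2$, $q=3$ | $\Omega\big(\frac{m}{\log m}\log(\Delta_0/\varepsilon)\big)$ |
| strict | $k+1\le q\le 2k-1$ | $\Omega_k(\log(\Delta_0/\varepsilon))$ |
| strict | $q\ge 2k+1$ | replaced by $O(m^{k+2}\log m)$ |
| any $1/m$-rate certifying rule | $k=1$, $q=2$ | replaced by $O(m^4)$ |

The lower bounds hold on linear programs with real data, from suitable starting points. The last two rows assume the *vertex update* of Section 2.2. For linear costs, and for pairs in SVM optimization, this update solves the subproblem exactly.

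The closest earlier results concern circuit augmentation for linear programming. For linear costs, the ratio rule is a form of the minimum ratio canceling of Wallacher (1989). McCormick and Shioura (2000) showed that this method need not terminate on networks. Queyranne (1980) had shown the same for maximum capacity augmenting paths. Such examples can be slowed down by taking disjoint copies, but then $k$ grows in proportion to $m$. We obtain the full factor $m$ with $k=2$, the least possible value.

Our second example also applies to deepest-descent circuit augmentation. It shows that the contraction rate $1-\Omega(1/m)$ of that method (De Loera et al., 2015) is tight up to a factor $\log m$, already with two constraints.

Finite variants of circuit augmentation are known. Dadush et al. (2022) interleave ratio steps with steps that reduce the support, and bound the number of iterations through a condition number of the constraint matrix. Dadush et al. (2026) give a bound in terms of straight line complexity. Our upper bound also rests on support reduction, but we show that the greedy rule performs it unaided once $q>2k$. We know of no earlier result that locates a termination threshold in the size of the working set.

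Two general ideas are borrowed. Runs that repeat up to a symmetry go back to Hoffman (1953) and Ford and Fulkerson (1962). Charging iterations to a bounded number of critical scales is familiar from Vavasis and Ye (1996), among others.

## 2. Preliminaries

We fix notation in Section 2.1, recall the selection rules and the known bound in Section 2.2, and describe the form of our examples in Section 2.3.

### 2.1 Notation and Basic Facts

**Definition 1 (CQO)** *An instance of Convex Quadratic Optimization is a problem*
$$\min_x\ f(x)=\tfrac12x^\top Qx+w^\top x\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le r,$$
*where $Q\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, $A\in\mathbb R^{k\times m}$, $m\ge2$, and $l_i<r_i$ for all $i$. The instance is* linear *if $Q=0$.*

We write $R$ for the feasible region, $x^*$ for an optimal solution, and $\Delta(x)=f(x)-f(x^*)$. The iterates are $x^0,x^1,\dots$, and $\Delta_n=\Delta(x^n)$. Let $S_i=r_i-l_i$ and $S=\max_iS_i$. Let $L$ be the largest eigenvalue of a principal submatrix of $Q$ of order at most $q$. In particular, $|Q_{ij}|\le L$. Variable $i$ is *free* at $x$ if $l_i<x_i<r_i$. Unit vectors are denoted by $\mathbf e_j$.

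A *circuit* is a nonzero vector of minimal support in $\ker A$. Its support has at most $k+1$ elements and determines it up to scaling. Hence there are at most $m^{k+1}$ circuits up to scaling.

Every $d\in\ker A$ is a sum of at most $m$ circuits $g$ that *conform* to $d$, meaning that $g_id_i>0$ whenever $g_i\ne0$ (Rockafellar, 1969). If $x$ and $x-d$ are feasible, then so is $x-d'$ for every partial sum $d'$ of these circuits.

### 2.2 Selection Rules and the Known Bound

For $x\in R$ and $I\subseteq\{1,\dots,m\}$, put
$$R(x,I)=\{y\in R: y_i=x_i\text{ for }i\notin I\},\qquad \sigma(x|I)=\max_{y\in R(x,I)}\nabla f(x)^\top(x-y).$$
The *strict rule* selects a set $I$ that maximizes $\sigma(x|I)$ subject to $|I|\le q$. The *ratio rule* finds an optimal basic solution of
$$\max_{d^+,d^-,\xi\ge0}\nabla f(x)^\top(d^+-d^-)\quad\text{s.t.}\quad A(d^+-d^-)=0,\quad \sum_i\Big(\frac{d_i^+}{x_i-l_i}+\frac{d_i^-}{r_i-x_i}\Big)+\xi=1,\tag{1}$$
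where variables with a zero denominator are omitted. It selects the at most $k+1$ indices at which $d^+$ or $d^-$ is nonzero.

A rule is *$1/m$-rate certifying* if it always achieves $\sigma(x|I)\ge\Delta(x)/m$.

The *exact update* minimizes $f$ over $R(x,I)$. The *vertex update* takes a vertex $x'$ of $R(x,I)$ that attains $\sigma(x|I)$ and minimizes $f$ on the segment $[x,x']$. When $\sigma(x|I)>0$, a vertex update is exact if $Q=0$ or if $R(x,I)$ is one-dimensional.

**Theorem 2 (List and Simon, 2007)** *The ratio rule, and hence the strict rule with $q\ge k+1$, is $1/m$-rate certifying. Every such rule with working sets of size at most $q$ achieves $\Delta_n\le\varepsilon$ after*
$$\Big\lceil\frac{2qm^2LS^2}{\varepsilon}\Big\rceil+\max\Big\{0,\Big\lceil2m\ln\frac{\Delta_0}{\varepsilon}\Big\rceil\Big\}\tag{2}$$
*iterations, under either update.*

They state the bound for exact updates. Their proof (Section 3.2 of their paper) uses only points of $[x,x']$, so it covers vertex updates as well.

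### 2.3 Self-similar Runs

Let $f$ be linear and nonnegative on the cone $C=\{x\ge0:Ax=0\}$. Let $\pi$ be a permutation of the variables that preserves $f$ and $C$. Take $x\in C$ with $f(x)>0$, and put $x^+=\tau\pi(x)$ with $0<\tau<1$. Call $y\in C$ a *competitor* if $f(y)\le f(x^+)$ and $y$ differs from $x$ in at most $q$ coordinates.

**Lemma 3** *Suppose that $x^+$ is the unique competitor. Then, on the box $[0,\|x\|_\infty]^m$, the strict rule started at $x$ produces $x^n=\tau^n\pi^n(x)$. In particular, $\Delta_n=\tau^n\Delta_0$.*

**Proof** For linear costs, the strict rule moves to a cheapest feasible point that differs from the current one in at most $q$ coordinates. Since $x^+$ lies in the box, $x^1=x^+$. The hypothesis is invariant under $\pi$ and under scaling, so the argument repeats. The optimal value is $0$. ∎

## 3. The Logarithmic Phase and the Main Theorem

We state the main theorem in Section 3.1 and prove it in Sections 3.2 to 3.5.

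### 3.1 The Main Theorem

**Theorem 4** *There are absolute constants $c_0>0$ and $m_0$ such that the following holds.*

1. *For every $m\ge m_0$ divisible by 4, there are a linear instance with $k=2$ and a sub-optimal starting point from which the ratio rule needs at least $c_0\,m\ln(\Delta_0/\varepsilon)$ iterations, for every $0<\varepsilon<\Delta_0$.*

2. *For every even $m\ge m_0$, there are a linear instance with $k=2$ and a sub-optimal starting point from which the strict rule with $q=3$ needs at least $\frac{m}{4\pi\ln m}\ln(\Delta_0/\varepsilon)$ iterations, for every $0<\varepsilon<\Delta_0$.*

3. *Whenever $k+1\le q\le2k-1$, there are a linear instance with $k$ equality constraints, a starting point and $0<\tau<1$ such that the strict rule has $\Delta_n=\tau^n\Delta_0>0$ for all $n$. For $q\ge k+2$, all data can be taken rational.*

4. *For $q\ge2k+1$, the strict rule with vertex updates achieves $\Delta_n\le\varepsilon$ on every instance of CQO, from every starting point, after*
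$$O\big(m^{k+2}\log m+qm^2LS^2/\varepsilon\big)$$
*iterations. On linear instances it is optimal after $O(m^{k+2}\log m)$ iterations.*

5. *For $k=1$ and $q=2$, every $1/m$-rate certifying rule with vertex updates achieves $\Delta_n\le\varepsilon$ after $O(m^4+m^2LS^2/\varepsilon)$ iterations. On linear instances it is optimal after $O(m^4)$ iterations.*

*In statements 1 to 3 the iterates are uniquely determined. In statements 4 and 5 the implied constants are absolute.*

A rough count explains the number $2k$. A step that changes $q$ variables and ends at a vertex of the subproblem sends at least $q-k$ of them to a bound and leaves at most $k$ free. For $q>2k$, this suggests that the number of free variables falls. The count fails when variables jump from one bound to the other, or when fewer than $q$ variables change. The proof of statement 4 has to control these events.

For $q<2k$, a step may free as many variables as it fixes. The task in statement 3 is to make such a step the best one available in every iteration.

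### 3.2 Proof of Statement 1

Identify $\mathbb R^2$ with $\mathbb C$ and put $\psi=2\pi/m$. The instance is
$$\min\sum_{j\in\mathbb Z_m}x_j\quad\text{s.t.}\quad\sum_{j\in\mathbb Z_m}x_je^{\mathrm ij\psi}=0,\quad0\le x\le1.$$
Its optimal value is $0$. We construct a point that the ratio rule rotates by one position and shrinks by a factor $1-O(1/m)$.

**Parameters.** Fix a sufficiently small constant $\gamma_0>0$. For large $m$, choose a multiple $\gamma$ of $\psi$ in $[\gamma_0/2,\gamma_0]$. Put $\varphi=\pi/2-\gamma$ and $\omega=2\pi-\varphi$. Both are multiples of $\psi$. For $\theta\in[\varphi-\gamma,\varphi]$, define
$$U=\frac{\sin\varphi}{\sin(\theta+\varphi)},\qquad V=\frac{\sin\theta}{\sin(\theta+\varphi)},\qquad\text{so that}\qquad Ue^{\mathrm i\theta}+Ve^{\mathrm i\omega}=1.\tag{3}$$
Both $U$ and $V$ are of order $1/\gamma$.

Let $\kappa>0$ solve $Ue^{-\kappa\theta}+Ve^{-\kappa\omega}=1$, and put $\beta=Ve^{-\kappa\omega}$. Then $U\le e^{\kappa\theta}\le U+V$, so $\kappa=\Theta(\log(1/\gamma))$. In particular, $\kappa\ge2$. Since $\omega\ge3\theta$, we also have $\beta\le V/U^3=O(\gamma^2)$.

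We claim that $\beta$ decreases with $\theta$. It satisfies
$$\omega\ln\frac U{1-\beta}-\theta\ln\frac V\beta=0.$$
The left side has a positive partial derivative in $\beta$. Its partial derivative in $\theta$ is
$$(\omega-\theta)\cot(\pi-\theta-\varphi)-\kappa\omega-\theta\cot\theta,$$
which is positive because the first term has order $1/\gamma$. This proves the claim.

It follows that
$$N(\theta)=\tan(\theta/2)-(1-\beta)\tan(\varphi/2)$$
has derivative at most $1$. Moreover, $N(\varphi)>0$ and $N(\varphi-\gamma)\le-\gamma/2+O(\gamma^2)<0$. From now on, let $\theta$ be the least multiple of $\psi$ in $[\varphi-\gamma,\varphi]$ with $N(\theta)\ge-\psi/2$. Then $|N(\theta)|\le\psi/2$.

**Reduced costs.** Put $t=N(\theta)/(2-\beta)$. Then $t=\tan\chi$ with $|\chi|<\psi/2$. The function
$$s(\alpha)=1-\cos\alpha-t\sin\alpha=\frac{2\sin(\alpha/2)\sin(\alpha/2-\chi)}{\cos\chi}$$
vanishes at $0$ and is positive on $[\psi,2\pi-\psi]$.

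For $\alpha\in[\psi,\omega]$, both $\alpha/2$ and $\alpha/2-\chi$ lie in $(0,5\pi/6]$, so $(\ln s)'\ge-\sqrt3$. Hence $e^{\kappa\alpha}s(\alpha)$ is strictly increasing on $[\psi,\omega]$.

The choice of $t$ gives $\tan(\theta/2)-t=(1-\beta)(\tan(\varphi/2)+t)$. We also have
$$s(\theta)=\sin\theta\,(\tan(\theta/2)-t),\qquad s(\omega)=\sin\varphi\,(\tan(\varphi/2)+t),\qquad U\sin\theta=V\sin\varphi.$$
Together these identities yield
$$e^{\kappa\theta}s(\theta)=\beta e^{\kappa\omega}s(\omega)=:h.$$

**The starting point.** For $0\le j<m$, let
$$z_j=\begin{cases}e^{\kappa j\psi}&\text{if }0<j\psi\le\theta,\\ \beta e^{\kappa j\psi}&\text{if }\theta<j\psi\le\omega,\\0&\text{otherwise.}\end{cases}$$
Then $z_js(j\psi)\le h$, with equality exactly at $j_1=\theta/\psi$ and $j_2=\omega/\psi$.

By (3), the vector $g=U\mathbf e_{j_1}+V\mathbf e_{j_2}-\mathbf e_0$ lies in $\ker A$. Since $U=(1-\beta)z_{j_1}$ and $V=z_{j_2}$,
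$$(z-g)_j=e^{-\kappa\psi}z_{j+1}\qquad(j\in\mathbb Z_m).\tag{4}$$
Applying $A$ gives $Az=e^{-(\kappa+\mathrm i)\psi}Az$, so $Az=0$. Thus $x=\delta z$ is feasible for small $\delta>0$.

**The iteration.** In (1), replace $d^\pm$ by $\delta d^\pm$ and divide the objective by $\delta$. The last constraint becomes
$$\sum_{j:z_j>0}\frac{d_j^+}{z_j}+\delta\sum_j\frac{d_j^-}{1-\delta z_j}+\xi=1.$$
At $\delta=0$, the constraints allow us to rewrite the objective as
$$h-\sum_{j:z_j>0}\Big(\frac h{z_j}-s(j\psi)\Big)d_j^+-\sum_js(j\psi)\,d_j^--h\xi.$$
The variables $d_{j_1}^+,d_{j_2}^+,d_0^-$ have coefficient zero, and all others have negative coefficients. These three variables form a basis. Its basic solution corresponds to a positive multiple of $g$ and is nondegenerate. By continuity, the same basis gives the unique optimum for all sufficiently small $\delta>0$.

The ratio rule therefore selects $\{0,j_1,j_2\}$. The subproblem lies on the line $x-\lambda\delta g$. The cost decreases with $\lambda$ because $U+V>1$, and coordinate $j_2$ stops the step at $\lambda=1$. By (4), the new point is a rotation of $e^{-\kappa\psi}\delta z$, and the argument repeats. Thus $\Delta_n=e^{-2\pi\kappa n/m}\Delta_0$, where $\kappa$ is bounded in terms of $\gamma_0$ alone. ∎

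### 3.3 Proof of Statement 2

Put $\nu=m/2$, $\psi=2\pi/\nu$, $K=\ln\nu$ and $\tau=e^{-K\psi}$. Then $\tau^\nu=\nu^{-2\pi}$. Asymptotic notation refers to $\nu\to\infty$. Write
$$\sum_{j=0}^{\nu-1}\tau^je^{\mathrm ij\psi}=\frac{1-\tau^\nu}{1-\tau e^{\mathrm i\psi}}=Pe^{\mathrm i\alpha},\qquad P>0.$$
Since $1-\tau e^{\mathrm i\psi}=(K-\mathrm i)\psi(1+O(K\psi))$, we have $\alpha=(1+o(1))/K$.

For $0\le j<\nu$, introduce two variables:

- $u_j$, with cost $2$ and column $e^{\mathrm i\vartheta_j}$, where $\vartheta_j=j\psi-\alpha$;
- $p_j$, with cost $1$ and column $-e^{\mathrm ij\psi}$.

Let $x$ have $u_j=\tau^j$, $p_0=P$, and all other $p_j=0$. Then $Ax=0$. Shifting the indices cyclically by one and multiplying by $\tau$ gives $x^+$. It differs from $x$ only in $u_0=\tau^\nu$, $p_0=0$ and $p_1=\tau P$. We show that $x^+$ is the unique competitor for $q=3$.

Add to each cost the real inner product of its column with $e^{\mathrm i\psi/2}/\cos(\psi/2)$. This does not change $f$ on $\ker A$. The resulting reduced costs of $p_0$ and $p_1$ are zero. Those of the other $p_j$ are at least $2-2\cos\psi\ge\psi^2/2$. That of $u_j$ is
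$$s_j=2+\frac{\cos(\vartheta_j-\psi/2)}{\cos(\psi/2)}\in[1-o(1),\,3+o(1)].$$
The step to $x^+$ lowers the cost by $\Gamma=(1-\tau^\nu)s_0=3-o(1)$.

Consider any competitor. Let $d_j\in[0,\tau^j]$ be the amount by which it lowers $u_j$, and let $D=\sum_jd_j$. Apart from the $u_j$, only $p_0$ can be lowered. Hence $\Gamma\le\sum_js_jd_j$, and $D\ge1-o(1)$.

**Case 1: at least two of the $u_j$ are lowered.** Put $t_j=Kj\psi$. Then $d_j\le e^{-t_j}$ and $\vartheta_j=(t_j-1+o(1))/K$. Thus $d_j(1-\cos\vartheta_j)=O(1/K^2)$, and $\sum_jd_je^{\mathrm i\vartheta_j}$ has real part $D-o(1)>0$. A further variable must compensate for this vector. So exactly two $u_j$ are lowered, and $D\le2$.

If the third variable is raised, it is raised by at least $D-o(1)$. The cost then falls by at most $2D-D+o(1)<\Gamma$, which is impossible.

Otherwise the third variable is $p_0$, and $\sum_jd_j\sin\vartheta_j=0$. Since $\sin\vartheta\le\vartheta+\alpha^3/6$ for $\vartheta\ge-\alpha$,
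$$D=\sum_jd_j(1+K\sin\vartheta_j)\le\sum_jd_j\,(t_j+o(1))\le 2/e+o(1).$$
This contradicts $D\ge1-o(1)$.

**Case 2: exactly one $u_j$ is lowered.** We have $s_{j+1}/s_j\le e^{3\psi}$. For $j\ge1$ this gives $\tau^js_j\le e^{-(K-3)\psi}s_0<\Gamma$. Hence $j=0$ and $d_0\ge1-\tau^\nu$.

By the reduced costs, the variables other than $p_0,p_1$ are raised by at most $2\tau^\nu s_0/\psi^2=o(\alpha)$ in total. The components of $d_0e^{-\mathrm i\alpha}$ orthogonal to the columns of $p_0$ and $p_1$ have lengths $d_0\sin\alpha$ and $d_0\sin(\alpha+\psi)$, respectively. So both $p_0$ and $p_1$ must change. The competitor therefore lies on the line through $x$ and $x^+$. As $p_0$ vanishes at $x^+$, it equals $x^+$.

Lemma 3 gives $\Delta_n=\tau^n\Delta_0$. Finally, $\ln(1/\tau)\le4\pi(\ln m)/m$. ∎

### 3.4 Proof of Statement 3

It suffices to treat $q=2k-1$. Indeed, take an example for $(k,q)$ and add a variable $z\in[0,f(x^0)]$ of cost zero, together with the equation $z=f(x)$. Every improving step changes $z$, so this is an example for $(k+1,q+1)$. Any admissible pair $(k,q)$ is reached in this way from $(k',2k'-1)$ with $k'=q-k+1\ge2$.

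Section 3.3 covers $k=2$. For $k\ge3$, we index the rows by $\mathbb Z_k$ and apply Lemma 3 with the shift $j\mapsto j+1$. The parameter $\tau$ is small and rational. Implied constants depend only on $k$.

#### The case $k=3$

Put $\gamma=2/(3-\tau^3)$. For $j\in\mathbb Z_3$, use these variables.

| Variable | Column | Cost |
|---|---|---|
| $u_j$ | $\mathbf e_j-\tau\mathbf e_{j+1}$ | $\tau/2$ |
| $v_j$ | $\mathbf e_j$ | $0$ |
| $p_j$ | $-\mathbf e_{j+1}-\gamma\tau\mathbf e_{j+2}$ | $1$ |

Let $x$ be given by $u=(1,\tau,\tau^2)$, $v=(2,2\tau,0)$ and $p=(0,0,3-\tau^3)$. Then $Ax=0$, and $x^+$ differs from $x$ in the five variables $u_0,v_0,p_2,p_0,v_2$.

A competitor has $\sum_jp_j=O(\tau)$. Summing the rows shows that all its coordinates are $O(\tau)$. So it changes $u_0,v_0,p_2$ and at most two other variables. Rows 1 and 2 give
$$u_1+v_1=p_0+O(\tau^2),\qquad u_2+v_2-p_1=\tau u_1+\gamma\tau p_0.$$
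If $p_0=0$, then both $u_1$ and $v_1$ change, and the second equation reads $\tau^2=O(\tau^3)$. This is false, so $p_0$ changes.

At least one of $u_1,v_1$ is therefore unchanged, and
$$\frac{u_2+v_2-p_1}{\tau^2}=\frac{5u_1+2v_1}{3\tau}+O(\tau)\ge\frac43-O(\tau).$$
So the one remaining change raises $u_2$ or $v_2$. In particular, $u_1,v_1,p_1$ are unchanged and $u_2\ge\tau^2$.

Add row 1 and $\tau/2$ times row 0 to the cost. The reduced costs of $u_0,v_2,p_0$ are zero, and those of $v_0,u_2,p_2$ are positive. Hence the competitor agrees with $x^+$ outside $u_0,v_2,p_0$. These three columns are independent, so it equals $x^+$.

#### The case $k\ge4$

We use a second parameter $\delta\in[0,1/2]$, whose only purpose is to remove ties. Put
$$\beta=4k,\qquad\theta=\frac{2-\delta}\beta,\qquad\theta_1=2-\delta\tau^k-(k-3)\theta,\qquad\alpha=\frac{1-\delta+(k-3)\theta}{\theta_1}.$$
For $j\in\mathbb Z_k$, use these variables.

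| Variable | Column | Cost |
|---|---|---|
| $u_j$ | $\mathbf e_j-\delta\tau\mathbf e_{j+1}$ | $-\delta\tau/2$ |
| $v_j$ | $\mathbf e_j$ | $-\delta\tau$ |
| $p_{j,1}$ | $-\mathbf e_{j+1}-\alpha\tau^{k-1}\mathbf e_{j+k}$ | $1$ |
| $p_{j,2}$ | $-\mathbf e_{j+1}-\beta\tau\mathbf e_{j+2}-\beta\tau^{k-2}\mathbf e_{j+k-1}+\tau^{k-1}\mathbf e_{j+k}$ | $1$ |
| $p_{j,i}$, $3\le i\le k-2$ | $-\mathbf e_{j+1}-\beta\tau^{i-1}\mathbf e_{j+i}+\tau^{k-1}\mathbf e_{j+k}$ | $1$ |

The nonzero coordinates of $x$ are
$$u_j=\tau^j\ \ (0\le j\le k-1),\qquad v_j=\tau^j\ \ (0\le j\le k-2),\qquad p_{-1,1}=\theta_1,\qquad p_{-1,i}=\theta\ \ (i\ge2).$$
Row 0 of $Ax=0$ holds by the choice of $\theta_1$, rows $1,\dots,k-2$ by that of $\theta$, and row $k-1$ by that of $\alpha$.

The point $x^+$ differs from $x$ exactly in
$$u_0=\tau^k,\quad v_0=0,\quad v_{k-1}=\tau^{k-1},\quad p_{-1,i}=0\ \ (\text{all }i),\quad p_{0,1}=\tau\theta_1,\quad p_{0,i}=\tau\theta\ \ (i\ge2).$$
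These are $2k-1$ variables. Call this set $J^+$.

Summing the rows gives $\sum_j(u_j+v_j)\le2\sum_{j,i}p_{j,i}$ on the cone $C$. Hence $f\ge\frac12\sum_{j,i}p_{j,i}\ge0$ on $C$, and all coordinates of a competitor are $O(\tau)$. Every competitor therefore changes the $k$ variables $u_0,v_0,p_{-1,1},\dots,p_{-1,k-2}$. It may change at most $k-1$ others.

**Step 1.** *Let $\delta=0$. If a competitor agrees with $x$ outside a set $J$ with $|J|\le2k-1$, then $u_1,v_1\notin J$.*

Rescale by
$$U_s=u_s/\tau^s,\quad V_s=v_s/\tau^s\quad(1\le s\le k-1),\qquad P_{j,i}=p_{j,i}/\tau^{j+1}\quad(0\le j\le k-2).$$
At $x$, all $P_{j,i}$ and $V_{k-1}$ are $0$, and the remaining rescaled variables are $1$.

Divide row $s$ by $\tau^s$, for $1\le s\le k-1$. The variables $p_{-1,i}$ contribute $O(\tau)$. For $0\le j\le k-2$, an entry of $p_{j,i}$ whose row index in the table exceeds $k$ contributes $O(\tau^{k-j-1}p_{j,i})=O(\tau^2)$. Thus, up to errors $O(\tau)$,
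$$U_s+V_s=\sum_iP_{s-1,i}+\beta\sum_{\substack{j\ge0,\ i\ge2\\ j+i=s}}P_{j,i}+\beta P_{0,2}\cdot\mathbf 1[s=k-1].\tag{5}$$

Let $E$ be a set of at most $k-1$ rescaled variables that contains $U_1$ or $V_1$. Fix all other variables at their values at $x$. We show that (5) has no exact nonnegative solution. This suffices for small $\tau$. The coefficients of (5) do not depend on $\tau$, and the attainable error vectors form a translate of a finitely generated cone, which is closed.

Suppose there is a solution. Form a multigraph whose vertices are the rows $2,\dots,k-1$. A variable in $E$ gives an edge if it occurs in two of these rows, and a loop if it occurs in one. The variables $U_1,V_1,P_{0,1}$ occur in none of them.

We claim that no component $T$ is a tree. A tree has no loops, so on $T$ the sum $U_s+V_s$ equals $2$ for $s<k-1$ and $1$ for $s=k-1$. The edge $P_{0,2}$ has coefficients $(\beta,\beta)$, and every other edge has coefficients $(1,\beta)$. On a tree we can therefore choose multipliers $\lambda_s=\pm\beta^{n_s}$, with integers $n_s\ge0$, that cancel all edges. This gives
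$$\sum_{s\in T}\lambda_s(U_s+V_s)=0.$$
The left side is a polynomial in $\beta$ with integer coefficients of absolute value at most $2k$. If $k-1\in T$, one coefficient is odd. If $k-1\notin T$, the edge $P_{0,2}$ is absent, we may take $\lambda_s=(-\beta)^{n_s}$, and terms of equal degree do not cancel. In both cases the polynomial is nonzero. But $\beta=4k$ does not divide its lowest nonzero coefficient, so $\beta$ is not a root. This proves the claim.

Every component thus has at least as many edges and loops as vertices. There are $k-2$ vertices and at most $k-2$ edges and loops, so equality holds in every component. Two facts follow:

- each component has at most one loop;
- $E$ contains only one of $U_1,V_1$, and it does not contain $P_{0,1}$.

Row 1 now gives $\sum_{i\ge2}P_{0,i}\ge1$, so $\beta P_{0,i}>2$ for some $i\ge2$. Row $i$ then forces $U_i$ or $V_i$ into $E$, which gives a loop at $i$. If $i\ge3$, the variable $P_{0,i}$ is a second loop at $i$. If $i=2$, row $k-1$ also needs a loop, and the edge $P_{0,2}$ joins rows $2$ and $k-1$. Either way one component has two loops, a contradiction.

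**Step 2.** *Let $\delta=0$. Among competitors, $x^+$ is the unique minimizer of*
$$H=-\sum_ju_j-2\sum_jv_j-2u_0.$$

For any $\delta$, adding row 1 to the cost shows that on $C$,
$$f=u_1+v_1+\sum_{j\ne0}\sum_i(1+O(\tau))\,p_{j,i}+\frac{\delta\tau}2H.\tag{6}$$
Now let $\delta=0$. By Step 1 and (6), a competitor has $p_{j,i}=0$ for all $j\ne0$. Rows 1 and 0 become
$$\sum_iP_{0,i}=2,\qquad u_0+v_0=\tau^k\Big(\alpha P_{0,1}-\sum_{i\ge2}P_{0,i}\Big).$$
Hence $P_{0,1}>0$ and $u_0+v_0=O(\tau^k)$.

At most $k-2$ changes remain for the equations
$$U_i+V_i=\beta P_{0,i}\quad(2\le i\le k-2),\qquad U_{k-1}+V_{k-1}=\beta P_{0,2}.$$
Each row $i\in\{3,\dots,k-2\}$ needs a change, and a single change must be $P_{0,i}=\theta$. Rows $2$ and $k-1$ together need two changes, and they need three unless $P_{0,2}$ changes. This uses all $k-2$ changes and leaves two possibilities.

- We have $P_{0,2}=\theta$, one of $U_{k-1},V_{k-1}$ is raised by $1$, and $u_0+v_0=\tau^k$. Among these points, $H$ is least exactly when $V_{k-1}$ is raised and $v_0=0$. That point is $x^+$.
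- We have $P_{0,2}=\theta/2$, and one of $U_2,V_2$ is lowered to $0$. Then $H-H(x^+)\ge\tau^2-O(\tau^k)>0$.

**Step 3.** *Fix $\tau$ small enough for Steps 1 and 2. For all sufficiently small $\delta>0$, the point $x^+$ is the unique competitor.*

Suppose there are competitors $y^\delta\ne x^+$ for a sequence $\delta\to0$. Pass to a subsequence on which they all change the same set $J$ and converge to a point $y^0$. Then $y^0$ is a competitor for $\delta=0$ that agrees with $x$ outside $J$. By Step 1, $u_1,v_1\notin J$.

Equation (6) now gives $H(y^\delta)\le H(x^+)$. By Step 2, $y^0$ is the point $x^+$ for $\delta=0$. Hence $J=J^+$.

The columns of $u_0,v_{k-1},p_{0,1},\dots,p_{0,k-2}$ are independent for $\delta=0$, and hence for small $\delta$. So $y^\delta-x^+$ is a linear function of the coordinates $p_{-1,i}$ and $v_0$ of $y^\delta$, with coefficients continuous in $\delta$. At $\delta=0$, raising $v_0$ only lowers $u_0$ by the same amount, which raises $H$ at rate $1$. By (6), as $\delta\to0$,
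$$f(y^\delta)-f(x^+)=\sum_i\big(1+O(\tau)+o(1)\big)p_{-1,i}+\frac{\delta\tau}2\big(1+o(1)\big)v_0.$$
The left side is not positive, so these coordinates vanish. Thus $y^\delta=x^+$, a contradiction.

Choose $\delta$ rational and apply Lemma 3. ∎

### 3.5 Proof of Statements 4 and 5

We first compare $f$ with a fixed linear cost. We then attach a critical range of gaps to each circuit, and bound the number of consecutive iterations outside these ranges.

Put
$$c=\nabla f(x^*),\qquad G(x)=c^\top(x-x^*),\qquad\eta=m^2LS^2,\qquad M=8m^2.$$
Any two differences $d,d'$ of feasible points satisfy $|d^\top Qd'|\le\eta$. Together with the optimality of $x^*$, this gives, for $x\in R$,
$$0\le G(x)\le\Delta(x)\le G(x)+\eta,\qquad|(\nabla f(x)-c)^\top d|\le\eta.\tag{7}$$

Consider an iteration from $x$ to $x^+$, with gaps $\Delta$ and $\Delta^+$. If $\Delta>M\eta$, then $\sigma(x|I)\ge\Delta/m>\eta$. The line search therefore ends at the vertex $x'$, and
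$$\Delta^+\le\Delta-\frac\Delta m+\frac\eta2\le\Big(1-\frac1{2m}\Big)\Delta.\tag{8}$$

Once $\Delta\le M\eta$, a linear instance is solved. For $\eta>0$, Theorem 2 and the inequality $\ln(M\eta/\varepsilon)\le\ln(mM)+\eta/(m\varepsilon)$ show that $O(m\log m+q\eta/\varepsilon)$ further iterations suffice. So it remains to count the iterations with $\Delta^+>M\eta$.

**Critical and regular iterations.** Write $\|g\|=\max_i|g_i|/S_i$. The *value* of a circuit $g$ is $v(g)=|c^\top g|/\|g\|$. There are at most $m^{k+1}$ values.

Call an iteration with $\Delta^+>M\eta$ *critical* if $[\Delta^+,\Delta]$ meets $[v/M,Mv]$ for some value $v$, and *regular* otherwise. By (8), each value accounts for at most $2+4m\ln M$ critical iterations, and these are consecutive. Thus there are $O(m^{k+2}\log m)$ critical iterations, and the regular ones form at most $m^{k+1}+1$ blocks of consecutive iterations.

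In a regular iteration, every circuit is either *steep*, with $v(g)>M\Delta$, or *flat*, with $v(g)<\Delta^+/M$. Decompose $d=x-x^+$ into at most $m$ conforming circuits. Each of them has $x-g\in R$, so $\|g\|\le1$ and $c^\top g\le G(x)\le\Delta$.

A flat circuit in this decomposition has $c^\top g<\Delta^+/M$. A steep one with $c^\top g>0$ has $\|g\|<1/M$. Let $d'$ be the sum of the steep circuits with $c^\top g>0$. Then
$$x-d'\in R,\qquad\|d'\|\le m/M,\qquad c^\top d'\ge c^\top d-m\Delta^+/M.\tag{9}$$

**Lemma 5** *Under the strict rule with $q\ge2k+1$, every regular iteration lowers the number of free variables.*

**Proof** The vertex $x^+$ of $R(x,I)$ has at most $k$ free variables in $I$. Let $F$ be the set of variables in $I$ that are free at $x$. We assume $|F|\le k$ and derive a contradiction.

Modify (1) by exempting $F$ from the last constraint. That is, maximize $c^\top z$ subject to
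$$Az=0,\qquad l_i\le x_i-z_i\le r_i\ \ (i\in F),\qquad\sum_{i\notin F}\Big(\frac{z_i^+}{x_i-l_i}+\frac{z_i^-}{r_i-x_i}\Big)\le1,\tag{10}$$
where $z_i=z_i^+-z_i^-$ and $z_i^\pm\ge0$ for $i\notin F$. Every solution has $x-z\in R$.

An optimal basic solution $z$ has at most $k+1$ nonzero coordinates outside $F$, so its support has size at most $2k+1\le q$. The strict rule could have selected this support. By (7), $c^\top z\le c^\top d+2\eta$.

The vector $d'$ is supported in $I$, and the variables of $I\setminus F$ are at a bound. The relevant denominators in (10) are therefore the $S_i$, and the sum in (10) is at most $m^2/M=1/8$ for $d'$. For $x-x^*$ it is at most $m$. So with $\lambda=1/(2m)$, the vector $(1-\lambda)d'+\lambda(x-x^*)$ satisfies (10). By (9),
$$c^\top d+2\eta\ge(1-\lambda)c^\top d-m\Delta^+/M+\lambda G(x).$$
Since $G(x)-c^\top d=G(x^+)$ and $\eta<\Delta^+/M$, we obtain
$$\Delta^+\le G(x^+)+\eta\le\frac{2m(m+2)+1}M\,\Delta^+<\Delta^+.$$
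This is the desired contradiction. ∎

By Lemma 5, every block has length at most $m$. This proves statement 4.

**Lemma 6** *For $k=1$ and $q=2$, every block has length at most $2m^2+m$.*

**Proof** In a regular iteration, $c^\top d\ge\Delta/m-\eta>m\Delta^+/M$. By (9), $d'\ne0$.

Suppose first that all changed variables have zero columns. They all end at a bound, because $x^+$ is a vertex. One of them, say $i$, moves by less than $S_i/M$, so it was free. The number of free variables drops.

Otherwise two variables with nonzero columns change, and $d$ is a steep circuit with $\|d\|<1/M$. One of them, say $i$, ends at a bound and hence was free. If the other one, $j$, was also free, the number of free variables drops. If not, $j$ becomes free and stays within $S_j/M$ of the bound it left. Call this a *handover* from $i$ to $j$. It preserves the number of free variables, so a block has at most $m$ iterations that are not handovers.

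Put $\rho_i=c_i/A_i$ whenever $A_i\ne0$. A handover from $i$ to $j$ satisfies
$$0<c^\top d=A_jd_j(\rho_j-\rho_i).$$
Suppose the next iteration of the block that changes $j$ is also a handover. It goes from $j$ to some $j'$. Because it is short, it returns $j$ to the bound that $j$ left. So $d_j$ changes sign, and $\rho_j-\rho_{j'}$ has the same sign as $\rho_i-\rho_j$.

Handovers linked in this way form chains along which $\rho$ is strictly monotone. Each chain has fewer than $m$ handovers. A chain starts from a variable that was free at the beginning of the block, or that was left free by an iteration other than a handover. Each such iteration leaves at most one changed variable free. So there are at most $2m$ chains. ∎

For $k=1$ there are at most $m^2+1$ blocks and $O(m^3\log m)$ critical iterations. Statement 5 follows, and the proof of Theorem 4 is complete.

## 4. Conclusions and Open Problems

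The term $m\log(\Delta_0/\varepsilon)$ in (2) describes the true worst case of the algorithm of List and Simon as soon as there are two equality constraints. Selecting an optimal working set does not remove the dependence on $\Delta_0/\varepsilon$, even with $2k-1$ variables. With $2k+1$ variables and vertex updates, only the curvature term depends on the numerical data. Our lower bounds concern the two specific rules; other methods, such as the simplex method, terminate with steps that change at most $k+1$ variables.

Three questions remain.

- Does the strict rule always terminate on linear instances when $q=2k$? Statement 5 answers this only for $k=1$.
- Does statement 4 hold for exact updates when $Q\ne0$? Our proof uses the fact that a step ends at a vertex of the subproblem.
- Can the bound $O(m^{k+2}\log m)$ be made polynomial in both $m$ and $k$?
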